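# STATIONARY STATES OF BOOLEAN PROGRAMS WITH NO POSITIVE CIRCUIT IN ANY JACOBIAN ARE HARD TO FIND: APPLICATION TO GENETIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Boolean program has at most one stationary state if none of its discrete Jacobians contains a positive circuit. This is the local form of Thomas' rule. When the whole interaction graph has no positive circuit, the stationary state, if there is one, is found by running the program $n$ times, where $n$ is the number of genes. It is shown that no such method exists under the local hypothesis. If the in-degree is unrestricted, deciding whether a stationary state exists requires $2^{\Omega(n)}$ Jacobians, even when they are chosen adaptively and at random. For programs given as logical circuits, again of unrestricted in-degree, the problem is equivalent to satisfiability with at most one solution, and hence is NP-hard under randomized reductions. Two further results concern in-degree three. Programs whose Jacobians contain no circuit at all can simulate the synchronous behavior of every program of bounded in-degree. Programs whose Jacobians contain no circuit other than negative loops can stay away from their stationary state for an exponential time under random asynchronous updating.

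## 1. INTRODUCTION

We study Boolean programs made of $n$ assignments $x_i'\leftarrow f_i(\mathbf x)$. Such a program models a genetic network. Each variable is a gene, a binary vector $\mathbf x$ is a *state*, and a state is *stationary* when $f(\mathbf x)=\mathbf x$. Stationary states represent the stable expression patterns of a cell.

The discrete Jacobian at $\mathbf x$ records which genes activate or inhibit which others in that state. It can be drawn as a signed graph $G(\mathbf x)$, and the union of these *local graphs* is the interaction graph $G$. Remy, Ruet and Thieffry [9] proved that a program with two stationary states has a positive circuit in one of its local graphs. This is the Boolean counterpart of a theorem of Soulé [16].

Charney, Cohen and Rizk [3] showed how to reconstruct a program of small in-degree from a few Jacobians. In their Section 6 they doubt the practical value of the two theorems just mentioned, because there are exponentially many Jacobians to inspect. Suppose that this objection is removed, and that we are told that no Jacobian contains a positive circuit. Our question is: *Does this knowledge help to find the stationary state?*

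There are two reasons to expect that it does. If $G$ itself has no positive circuit, every trajectory arrives at the stationary state, when there is one, within $n$ steps [2]. Under the local hypothesis, the stationary state can still be reached from every state by at most $n$ well-chosen updates of single genes.

The main contribution of this paper is a negative answer, in the two forms in which the question can be asked.

- For a black box of unrestricted in-degree, every randomized adaptive method needs at least $\frac13(16/15)^{\lfloor n/4\rfloor}$ input-output (*I-O*) pairs to decide whether a stationary state exists (Theorem 7.1). For in-degree at most $k$, with $131\le k\le n/2$, the number of Jacobians needed by a deterministic method is $2^{\Theta(k)}\log n$ (Theorem 7.2).
- For a program of unrestricted in-degree whose text is given, the problem is equivalent to satisfiability with at most one solution (Theorem 8.2). A polynomial algorithm would imply NP = RP.

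In these hard programs every interaction has a fixed sign. The only circuits that ever appear in a Jacobian are fixed, disjoint negative circuits of length four.

An additional contribution concerns the dynamics of programs of in-degree three. Even if no Jacobian has any circuit, it is PSPACE-complete to decide whether a synchronous trajectory reaches the stationary state (Corollary 9.3). If negative loops are allowed, random asynchronous updating can avoid the stationary state for an exponential time (Theorem 9.4).

Sections 2 and 3 fix the notation, and Section 4 reviews earlier work. Section 5 recalls what the absence of positive circuits is known to provide. The main construction appears in Section 6, and Sections 7 and 8 derive the lower bounds from it. Section 9 treats in-degree three. Section 10 discusses the limits of the results.

## 2. UPDATE MODES AND REPRESENTATION OF PROGRAMS

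A program is a map $f:\{0,1\}^n\to\{0,1\}^n$. Bits are added modulo 2, and $\delta_j$ denotes the $j$th unit vector. Gene $i$ is *stable* at $\mathbf x$ if $f_i(\mathbf x)=x_i$.

A *synchronous* step replaces $\mathbf x$ by $f(\mathbf x)$. An *asynchronous* step replaces a single $x_i$ by $f_i(\mathbf x)$. In *random asynchronous updating*, every gene has an independent Poisson clock of rate one and is updated whenever its clock rings.

The *in-degree* of a program is the largest number of variables on which some $f_i$ depends. A program is *signed* if every $f_i$ is monotone, increasing or decreasing, in each of its variables.

A program can be presented in two ways. As a black box, it supplies the I-O pair $(\mathbf x,f(\mathbf x))$ for any chosen $\mathbf x$. As a text, it is an ordinary feed-forward *logical circuit* computing $f$. The word "circuit" on its own always refers to a cycle in an interaction graph.

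## 3. JACOBIANS AND SIGNED CIRCUITS

The Jacobian $J(\mathbf x)$ has entry 1 in position $(i,j)$ when $f_i(\mathbf x)\ne f_i(\mathbf x+\delta_j)$. In that case $G(\mathbf x)$ has an arc $j\to i$. The arc is *positive* if $f_i(\mathbf x)=x_j$ and *negative* otherwise. To *request a Jacobian* is to request the $n+1$ I-O pairs at $\mathbf x$ and its neighbors.

A *circuit* is a directed cycle without repeated nodes. A loop is a circuit of length one. A circuit is positive if it has an even number of negative arcs, and negative otherwise.

Summing $f_i(\mathbf x)+x_j$ over the arcs $j\to i$ of a circuit shows that a circuit of $G(\mathbf x)$ is positive exactly when an even number of its genes are unstable at $\mathbf x$.

We use two conditions on a program.

- **(P)** No local graph $G(\mathbf x)$ contains a positive circuit.
- **(A)** No local graph $G(\mathbf x)$ contains a circuit.

## 4. RELATED WORK

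Conditions on the whole graph $G$ have good algorithmic consequences. Robert [11] proved that if $G$ is acyclic, every synchronous trajectory reaches the unique stationary state within $n$ steps. Aracena [1] bounded the number of stationary states in terms of the positive circuits of $G$. The closest work to ours is by Aracena, Cabrera-Crot and Salinas [2]. They extended Robert's theorem to programs that have a stationary state and no positive circuit in $G$, and based an algorithm for stationary states on this fact. Our results show that their hypothesis cannot be replaced by its local form.

On the local side, (P) gives at most one stationary state [9], and Shih and Dong [14] proved that (A) gives exactly one. Shih and Ho [15] showed by an example that (A) does not force synchronous convergence. Ruet [13] showed that a program without local negative circuits can fail to have a stationary state. We know of no earlier hardness result for stationary states under (P).

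A program satisfying (A) has exactly one stationary state on every subcube [10], so it defines a unique sink orientation of the cube. A related acyclicity property is studied in [5]. A superpolynomial lower bound for finding the sink of such an orientation was obtained recently [20], and Morris [8] gave orientations on which random pivoting takes exponential time. A unique sink orientation can have positive local circuits, so these results do not imply ours.

Several ingredients come from earlier work.

- The four-gene block of Section 6 reverses a matching in a uniformly oriented cube, a device used by Matoušek [6].
- Dobzinski and Vondrák [4] used list decoding to turn black-box lower bounds into computational ones. We follow their plan in Section 8, with Sudan's decoding method [18].
- The relay of Section 9 is obtained by cutting open the three-dimensional "spinner" of Stickney and Watson [17] and duplicating one variable. Ruet [13] also keeps circuits out of local graphs by means of conflicting side conditions.
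- It is known in the timing analysis of hardware that a signal can travel along a path that no static input sensitizes [7].

## 5. WHAT THE ABSENCE OF POSITIVE CIRCUITS PROVIDES

The two propositions of this section are known. Their proofs are short, and they give the benchmark for what follows. The first is the argument of [9], read as an algorithm.

**Proposition 5.1.** *Let $\mathbf x\ne\mathbf z$ be given states. Suppose that every gene on which they differ is stable at both. Then a positive local circuit can be found by requesting at most $n$ Jacobians.*

*Proof.* Let $I$ be the set of genes on which the states differ. A circuit of $G(\mathbf x)$ inside $I$ has no unstable gene, so it is positive.

If there is no such circuit, some $j\in I$ sends no arc into $I$. Then $f(\mathbf x+\delta_j)$ and $f(\mathbf x)$ agree on $I$. We cannot have $I=\{j\}$, since that would give $f_j(\mathbf z)=x_j\ne z_j$. So $\mathbf x+\delta_j$ and $\mathbf z$ satisfy the hypothesis with a smaller $I$, and we repeat. $\square$

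Under (P) there is therefore at most one stationary state $\mathbf x^*$. Moreover, if $\mathbf x^*$ exists, every other state has an unstable gene on which it differs from $\mathbf x^*$. Thus at most $n$ suitable asynchronous steps lead to $\mathbf x^*$.

**Proposition 5.2** ([1, 2]). *Suppose that $G$ has no positive circuit and that $\mathbf x^*$ is stationary. From any state, $\mathbf x^*$ is reached within $n$ synchronous steps, and in expected time at most $n$ under random asynchronous updating.*

*Proof.* Let $I$ be a nonempty set of genes, and fix the other genes at their values in $\mathbf x^*$. We claim that some $f_i$ with $i\in I$ is constant on the resulting subcube.

Otherwise, for each $i\in I$ take a state of the subcube nearest to $\mathbf x^*$ at which $f_i\ne x_i^*$. Any gene $j$ on which this state differs from $\mathbf x^*$ gives an arc $j\to i$, which is positive exactly when $x_j^*=x_i^*$. These arcs contain a circuit, and that circuit is positive. This proves the claim.

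The genes can therefore be ordered so that $f_i=x_i^*$ whenever all genes before $i$ have their stationary values. The genes settle permanently in this order. Each takes at most one further synchronous step, or one further ring of its clock. $\square$

In particular, when $G$ has no positive circuit, $n+1$ I-O pairs decide whether a stationary state exists, whatever the in-degree.

## 6. COMBINING BLOCKS WITHOUT CREATING CIRCUITS

It is easy to hide a single stationary state: negate every gene except at one secret state. For $n\ge2$, however, the Jacobian at that state contains positive circuits. To preserve (P), we use blocks that never receive and send an influence in the same state.

A *block* has four genes, indexed modulo 4. Let $\Sigma=\{0,1\}^4$ be its set of states. The *ring* $g:\Sigma\to\Sigma$ is
$$g_0(z)=1+z_3,\qquad g_1(z)=z_0,\qquad g_2(z)=z_1,\qquad g_3(z)=z_2 .$$
It has no stationary state, and each of its local graphs is the negative circuit $0\to1\to2\to3\to0$.

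Fix a *key* $y\in\Sigma$. Put $c=g(y)$ and $u=z+y$, so that $g_t(z)=c_t+u_{t-1}$. Define
$$h^y_t(z)=c_t+\big(u_{t-1}\wedge\neg u_{t+1}\wedge\neg u_{t+2}\big).\tag{1}$$

**Proposition 6.1.** *For every key $y$ the following hold.*

1. *$h^y(z)=g(z)$ whenever $z$ is at Hamming distance at most one from $y$.*
2. *The only circuit in any local graph of $h^y$ is the negative circuit of the ring, at the state $y$.*
3. *$h^y$ has a stationary state, and this state differs from $y$.*

*Proof.* If $u$ has at most one nonzero entry, the conjunction in (1) equals $u_{t-1}$. This proves the first statement. It also shows that $h^y$ and $g$ have the same signed local graph at $y$.

An arc $j\to t$ is present exactly when $u_j$ occurs in the conjunction for $t$ and the other two literals are true. This rule is invariant under rotation of the indices. Table 1 lists the arcs for one vector $u$ in each rotation class. Only the first row contains a circuit, which proves the second statement.

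| $u_0u_1u_2u_3$ | arcs |
|---|---|
| 0000 | $0\to1,\ 1\to2,\ 2\to3,\ 3\to0$ |
| 1000 | $3\to0,\ 0\to1,\ 2\to1,\ 3\to1$ |
| 1100 | $0\to2,\ 0\to1,\ 2\to1,\ 3\to1$ |
| 1010 | $2\to1,\ 0\to3$ |
| 1110 | $0\to2,\ 2\to1$ |
| 1111 | none |

TABLE 1. The local graphs of $h^y$, up to rotation

Let $E_t$ be the set of $z$ at which the conjunction for $t$ is true. It consists of two states that differ in gene $t$. The four sets are pairwise disjoint: $E_t$ and $E_{t+1}$ require opposite values of $u_{t-1}$, and so do $E_t$ and $E_{t+2}$.

Hence $h^y$ equals $c+\delta_t$ on $E_t$, and equals $c$ outside the four sets. If $c$ lies in none of them, it is stationary. If $c\in E_t$, then $c+\delta_t\in E_t$ is stationary. Finally, $y$ is not stationary, because $h^y(y)=g(y)\ne y$. $\square$

Now take $m$ blocks and write a state as $\mathbf x=(x^1,\dots,x^m)\in\Sigma^m$. Let $f^0$ be the program that applies $g$ to each block.

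Choose keys $\mathbf y=(y^1,\dots,y^m)$ and a set $W$ of *watched* blocks. We say that $\mathbf x$ *avoids* $\mathbf y$ if $x^j\ne y^j$ for every $j\in W$. Define
$$f^{\mathbf y}(\mathbf x)=\begin{cases}\big(h^{y^1}(x^1),\dots,h^{y^m}(x^m)\big)&\text{if $\mathbf x$ avoids $\mathbf y$,}\\[2pt] f^0(\mathbf x)&\text{otherwise.}\end{cases}\tag{2}$$
All blocks are watched unless we say otherwise.

**Proposition 6.2.** *The program $f^{\mathbf y}$ is signed and has in-degree at most $4|W|+3$. Every circuit in each of its local graphs is the negative circuit of one block, so (P) holds. The program has exactly one stationary state, and that state avoids $\mathbf y$.*

*Proof.* Let $S_j(\mathbf x)$ be 1 if $x^l=y^l$ for some watched block $l\ne j$, and 0 otherwise. If $S_j=1$, the output of block $j$ is $g(x^j)$. If $S_j=0$, it is $h^{y^j}(x^j)$. This remains true when $x^j=y^j$, because $g$ and $h^{y^j}$ agree there.

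In the notation of (1), the rule for gene $t$ of block $j$ is therefore
$$c_t+\Big(u_{t-1}\wedge\big(S_j\vee(\neg u_{t+1}\wedge\neg u_{t+2})\big)\Big).$$
Here $S_j$ is a disjunction of conjunctions of literals from other blocks. No variable occurs twice in the formula, so the program is signed. The bound on the in-degree also follows.

Fix a state $\mathbf x$. Call block $j$ *near* if $x^j$ is within distance one of $y^j$, and *far* otherwise.

- A near block receives no arc from another block, since by Proposition 6.1(1) its output does not depend on $S_j$.
- A far block sends no arc to another block, since changing one of its genes cannot make it equal to its key.

A circuit that meets two blocks must both enter and leave each block it meets, which is impossible. So every circuit of $G(\mathbf x)$ lies in a single block $j$. Changing a gene of that block leaves $S_j$ unchanged. The signed arcs inside the block are thus those of $g$ or those of $h^{y^j}$, and Proposition 6.1(2) identifies the circuit.

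Finally, put each block in a stationary state of its $h^{y^j}$. By Proposition 6.1(3) the resulting state avoids $\mathbf y$, so it is stationary for $f^{\mathbf y}$. It is the only one, by Proposition 5.1. $\square$

**Example** For the key $0000$ we have $c=1000$, and the stationary state of $h^y$ is $1100$. Give every block this key. As long as some block is at $0000$, the program behaves as $m$ independent oscillators. Nevertheless $(1100,\dots,1100)$ is stationary.

## 7. THE NUMBER OF REQUIRED JACOBIANS

In this section $m=\lfloor n/4\rfloor\ge1$. Any remaining genes receive the constant rule 0.

**Theorem 7.1.** *Consider a randomized adaptive algorithm that requests at most $T$ I-O pairs from a signed program on $n$ genes satisfying (P). The in-degree is unrestricted.*

1. *If for every such program it decides with probability at least $2/3$ whether a stationary state exists, then $T\ge\frac13(16/15)^m$.*
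2. *If it outputs the stationary state with probability at least $1/2$ whenever one exists, then $T+1\ge\frac12(16/15)^m$.*

*In both cases $2^{\Omega(n)}$ Jacobians are required.*

*Proof.* Choose $\mathbf y$ uniformly in $\Sigma^m$. A fixed state avoids $\mathbf y$ with probability $(15/16)^m$.

Fix the random choices of the algorithm and run it on $f^0$, stopping after $T$ requests. The requested states do not depend on $\mathbf y$. With probability at least $1-T(15/16)^m$, none of them avoids $\mathbf y$. In that event, by (2), the run on $f^{\mathbf y}$ is identical.

Both programs are signed and satisfy (P), but only $f^{\mathbf y}$ has a stationary state. The probabilities of answering "yes" must differ by at least $1/3$. This gives the first statement.

For the second, count the output as one more requested state. A correct output avoids $\mathbf y$, so the probability of success is at most $(T+1)(15/16)^m$.

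A Jacobian consists of $n+1$ pairs, which gives the last assertion. $\square$

We next consider the setting of [3], where a bound $k$ on the in-degree is known.

**Theorem 7.2.** *Let $131\le k\le n/2$ and $r=\lfloor(k-3)/8\rfloor$. Suppose that a deterministic adaptive algorithm decides whether a signed program of in-degree at most $k$ satisfying (P) has a stationary state. Then on $f^0$ it requests more than*
$$(16/15)^{\,r-16}\,(\log_{16}n-2)$$
*Jacobians.*

*Proof.* Let $\Psi$ be the set of states whose Jacobians are requested on $f^0$, and suppose that $|\Psi|$ is at most the stated number. Form two disjoint groups of $\lfloor n/8\rfloor$ blocks. In each group we choose $r$ blocks and their keys so that every state of $\Psi$ *matches* a chosen key, that is, has $x^j=y^j$ for some chosen $j$.

Take $r-16$ blocks of the group in turn. Give each the key that occurs most often in that block among the states not yet matched. The number $R$ of unmatched states then satisfies
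$$R\le(15/16)^{r-16}|\Psi|\le\log_{16}n-2 .$$

At least $\lfloor n/8\rfloor-r+16\ge n/16$ blocks of the group are still unused. On the $R$ unmatched states, each of them shows one of $16^R\le n/256$ sequences of values. So sixteen of these blocks show the same sequence. Give them the sixteen different keys. Every remaining state now matches one of them.

Let $W$ consist of the $2r$ chosen blocks, and give the other blocks arbitrary keys. Each state of $\Psi$ matches $\mathbf y$ in two watched blocks, so neither it nor any of its neighbors avoids $\mathbf y$. The algorithm therefore receives the same data from $f^{\mathbf y}$ as from $f^0$.

By Proposition 6.2, $f^{\mathbf y}$ is signed, satisfies (P), has in-degree at most $8r+3\le k$, and has a stationary state. The algorithm is wrong on one of the two programs. $\square$

By Proposition 7.1 of [3], the whole program is determined by the Jacobians of any set of states that shows every pattern on every $k-1$ genes. A union bound shows that $O(k2^k\log n)$ random states form such a set with positive probability. In the range of Theorem 7.2 the required number of Jacobians is therefore $2^{\Theta(k)}\log n$. Up to the constant in the exponent, this single yes-or-no question under (P) costs as much as reconstructing an arbitrary program.

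## 8. THE PROPOSED REDUCTION

We now let the keys encode the solution of a search problem. The program must be able to test whether a state avoids the keys without being told the solution.

**Proposition 8.1.** *For every $N$ there is a map $C:\{0,1\}^N\to\Sigma^m$ with $m=O(N)$ that has the following properties. It is computable in time polynomial in $N$. Given $\mathbf x\in\Sigma^m$, one can list in polynomial time all $w$ such that $\mathbf x$ avoids $C(w)$.*

*Proof.* Let $Q=2^s\ge64$ be least with $sQ/64\ge N$, so that $sQ=O(N)$. Read $w$ as the list of coefficients of a polynomial $p_w$ of degree less than $Q/64$ over the field $\mathbb F_Q$.

We first construct maps $\pi_1,\dots,\pi_\ell:\mathbb F_Q\to\Sigma$ such that every sixteen-element subset of $\mathbb F_Q$ is mapped onto $\Sigma$ by one of them. A random map handles a given subset with probability $\beta=16!/16^{16}$. There are at most $Q^{16}$ subsets. The method of conditional expectations therefore finds, in polynomial time, a map that handles at least a fraction $\beta$ of the subsets not yet handled. Hence $\ell=O(s)$ maps suffice.

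Index the blocks by pairs $(\alpha,i)$ with $\alpha\in\mathbb F_Q$ and $1\le i\le\ell$. Let the entry of $C(w)$ at $(\alpha,i)$ be $\pi_i(p_w(\alpha))$. Then $m=Q\ell=O(N)$.

Given $\mathbf x$, put
$$L_\alpha=\{v\in\mathbb F_Q:\ \pi_i(v)\ne x^{(\alpha,i)}\text{ for all }i\}.$$
No $\pi_i$ maps $L_\alpha$ onto $\Sigma$, so $|L_\alpha|\le15$. The state $\mathbf x$ avoids $C(w)$ exactly when $p_w(\alpha)\in L_\alpha$ for all $\alpha$.

Find a nonzero polynomial $H(X,Y)$, of degree less than $Q/2$ in $X$ and at most 31 in $Y$, that vanishes at every $(\alpha,v)$ with $v\in L_\alpha$. This is a homogeneous linear system with $16Q$ unknowns and at most $15Q$ equations.

If $\mathbf x$ avoids $C(w)$, then $H(X,p_w(X))$ has $Q$ roots and degree less than $Q/2+31Q/64<Q$. It is therefore zero, and $Y-p_w(X)$ divides $H$. There are at most 31 such factors, and they can be found deterministically in time polynomial in $Q$ [12]. We test each of them. $\square$

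*Unambiguous satisfiability* is the problem of deciding whether a logical circuit has a satisfying assignment, under the promise that it has at most one.

**Theorem 8.2.** *From a logical circuit $\varphi$ with $N$ inputs one can construct, in deterministic polynomial time, the text of a program $f_\varphi$ on $O(N)$ genes, of unrestricted in-degree, with the following properties.*

1. *If $\varphi$ has at most one satisfying assignment, then $f_\varphi$ is signed and satisfies (P).*
2. *If $\varphi$ has none, then $f_\varphi$ has no stationary state.*
3. *If $\varphi$ has exactly one, then $f_\varphi$ has a stationary state, from which the assignment can be computed in polynomial time.*

*Consequently, deciding the existence of a stationary state under the promise (P) is equivalent to unambiguous satisfiability under polynomial-time reductions.*

*Proof.* The program $f_\varphi$ evaluates a state $\mathbf x$ as follows.

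**Algorithm 1**

1. List the words $w$ such that $\mathbf x$ avoids $C(w)$.
2. If none of them satisfies $\varphi$, return $f^0(\mathbf x)$.
3. Otherwise return $f^{C(w)}(\mathbf x)$ for the first $w$ that does.

By Proposition 8.1 this takes polynomial time. It can therefore be compiled into a logical circuit in polynomial time.

If $\varphi$ is unsatisfiable, then $f_\varphi=f^0$.

Suppose that $w^*$ is the only solution. When $\mathbf x$ avoids $C(w^*)$, the algorithm returns $f^{C(w^*)}(\mathbf x)$. Otherwise it returns $f^0(\mathbf x)$, which by (2) is the same value. So $f_\varphi=f^{C(w^*)}$, and Proposition 6.2 applies. The stationary state avoids $C(w^*)$, so $w^*$ appears in the list computed from that state.

Conversely, if $f$ satisfies (P), the logical circuit that tests $f(\mathbf x)=\mathbf x$ has at most one satisfying assignment, by Proposition 5.1. $\square$

Valiant and Vazirani [19] gave a randomized polynomial-time procedure that adds to $\varphi$ parity constraints on the same $N$ variables. It leaves a satisfiable $\varphi$ with exactly one solution with probability $\Omega(1/N)$.

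**Corollary 8.3.** *Consider signed programs on $n$ genes that satisfy (P) and are given as logical circuits. Suppose that an algorithm decides whether they have a stationary state, or finds that state whenever it exists.*

1. *If it runs in polynomial time, then NP = RP.*
2. *If it runs in time $2^{o(n)}$ times a polynomial in the length of the text, then 3-SAT on $N$ variables has a randomized algorithm with running time $2^{o(N)}$.*

*Proof.* Apply the procedure of [19] independently $O(N)$ times. Construct the program of Theorem 8.2 for each result, and run the algorithm on it within its time bound. In the search case, check that the output is stationary.

An unsatisfiable formula always yields $f^0$ and is never accepted. A satisfiable formula yields, with probability at least $1/2$, some program $f^{C(w^*)}$, on which the algorithm succeeds. The second statement uses $n=O(N)$. $\square$

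## 9. EXTENSION TO THE DYNAMICS OF PROGRAMS OF IN-DEGREE THREE

We now show that both conclusions of Proposition 5.2 fail under (P), by an exponential margin, already at in-degree three. The tool is a device that transmits pulses although no Jacobian shows a path through it.

A *relay* with input gene $v$ consists of five further genes:
$$p'\leftarrow v,\qquad q'\leftarrow v,\qquad a'\leftarrow p\wedge q\wedge\neg b,\qquad b'\leftarrow\neg p\wedge\neg q\wedge a,\qquad s'\leftarrow\neg a\wedge b .$$
Only the *output* $s$ may be read by genes outside the relay.

**Proposition 9.1.** *No local graph contains a circuit inside a relay, or a path inside a relay from $p$ or $q$ to $s$.*

*Proof.* The arc $a\to b$ needs $p=q=0$, and the arc $b\to a$ needs $p=q=1$. So the only possible circuit is absent.

By symmetry it remains to consider the four paths from $p$. In each of them, the first two arcs have contradictory requirements.

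| path | first arc needs | second arc needs |
|---|---|---|
| $p\to a\to s$ | $b=0$ | $b=1$ |
| $p\to a\to b\to s$ | $q=1$ | $q=0$ |
| $p\to b\to s$ | $a=1$ | $a=0$ |
| $p\to b\to a\to s$ | $q=0$ | $q=1$ |

$\square$

Suppose that a relay is all zero and that $v$ equals 1 for a single synchronous step. In the next four steps the nonzero genes of the relay are $\{p,q\}$, then $\{a\}$, then $\{b\}$, then $\{s\}$. The pulse passes through.

A *gate* is a gene that computes the conjunction or disjunction of one, two or three genes, or the constant 0.

**Theorem 9.2.** *Let $f$ be any program on $N$ genes with in-degree at most $k$, where $k\ge1$. There are a signed program $F$ of in-degree at most three on $2^{O(k)}N$ genes, an injective encoding $\eta$ of states, and an integer $\tau=O(k)$ such that $F$ satisfies (A) and*
$$F^{\tau}(\eta(\mathbf x))=\eta(f(\mathbf x))\qquad\text{for all }\mathbf x .$$

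*Proof.* For each gene $i$ and each value $\beta\in\{0,1\}$, take a relay with input $v_{i,\beta}$ and output $s_{i,\beta}$. Regard $f_i$ as a function of a nonempty set $U_i$ of at most $k$ genes. Let $v_{i,\beta}$ be the last gate of a formula for
$$\bigvee_{\phi\in\{0,1\}^{U_i}:\ f_i(\phi)=\beta}\ \ \bigwedge_{j\in U_i}s_{j,\phi_j}.\tag{3}$$
By inserting one-input gates, arrange all these formulas in $D=O(k)$ layers. Each layer reads only the preceding one, layer 0 consists of the relay outputs, and layer $D$ consists of the $v_{i,\beta}$.

The gates alone form an acyclic graph. So every circuit of the interaction graph either lies inside a relay or crosses one from $p$ or $q$ to $s$. Proposition 9.1 gives (A).

Let $\eta(\mathbf x)$ be the state in which the genes $s_{i,x_i}$ equal 1 and all other genes equal 0. After $d\le D$ steps, layer $d$ holds its values in the formulas (3), and all other genes are zero. After $D$ steps the nonzero genes are thus exactly the $v_{i,f_i(\mathbf x)}$. Four steps later the state is $\eta(f(\mathbf x))$. Take $\tau=D+4$. $\square$

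**Corollary 9.3.** *For signed programs of in-degree at most three satisfying (A), it is PSPACE-complete to decide whether the synchronous trajectory of a given state reaches the stationary state. A trajectory that does reach it can take $2^{\Omega(n)}$ steps.*

*Proof.* The problem is in PSPACE by direct simulation.

Fix a deterministic linear-space Turing machine with a PSPACE-complete acceptance problem. Arrange that it accepts by entering a special state on its first cell. Encode each tape cell, together with the head and its state if present, by a constant number of genes. This gives a program $f$ of bounded in-degree in which gene 1, say, becomes 1 exactly when the machine accepts.

Apply the construction of Theorem 9.2, adding $s_{1,0}$ to every conjunction in (3). Condition (A) still holds, and the unique stationary state is $\mathbf 0$. While $x_1=0$ the simulation proceeds as before, so it does not reach $\mathbf 0$. If $x_1=1$, the state is $\mathbf 0$ after $D$ further steps. This proves hardness.

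For the last statement, use a machine that runs a binary counter over its tape before accepting. $\square$

**Theorem 9.4.** *There is a constant $c>0$ such that, for all large $n$, some signed program on $n$ genes of in-degree at most three has the following properties.*

1. *Every circuit in every local graph is a negative loop, and $\mathbf 0$ is the unique stationary state.*
2. *From a uniformly random state, with probability at least $1-e^{-cn}$, random asynchronous updating does not reach $\mathbf 0$ before time $e^{cn}$.*

*Proof.* The program consists of $m$ *modules*. Each module has three parts:

- a complete ternary tree of disjunction gates with $d$ layers, $3^d$ inputs and root $r$;
- a gene $v$ with the rule $v'\leftarrow r\wedge\neg v$;
- a relay with input $v$.

Every tree input is wired to the relay output of some module. The constant $d$ and the wiring are chosen below. We take $m=\Theta(n)$ and give any leftover genes the rule 0.

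Apart from the negative loops at the genes $v$, every circuit of the interaction graph lies in a relay or crosses one. Propositions 9.1 and 5.1 give the first property.

*A module can fire.* Suppose that $r=1$ during a unit interval of time. Consider the sequence of updates that begins with $v$ if $v=0$, and continues with
$$p,\ q,\ b,\ a,\ v,\ p,\ q,\ b,\ a,\ s .$$
From any state of these six genes, the sequence ends with $s=1$. It has length at most 11. So the rings of the six clocks during the interval form exactly this sequence with probability at least $\theta=e^{-6}/11!$.

*The wiring.* Put $\rho=\theta/16$ and $\gamma=\rho\,e^{-(d+1)}/2$. Since $3>e$, we can fix $d$ so that $\gamma3^d\ge4$.

We need every set of at least $\gamma m$ modules to feed the trees of at least $m/2$ modules. Choose the source of each tree input independently and uniformly. A failure gives two sets, of sizes at least $\gamma m$ and at least $m/2$, with no wire from the first to the second. This has probability at most
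$$4^m(1-\gamma)^{3^dm/2}\le(4e^{-2})^m<1 .$$
So a suitable wiring exists, and we fix one.

*Activity persists.* Suppose that at time $t$ a set $A_0$ of $\lceil\rho m\rceil$ modules has $s=1$. Let $A\subseteq A_0$ consist of those whose $s$-clock does not ring during $[t,t+d+1]$. Each module of $A_0$ belongs to $A$ independently with probability $e^{-(d+1)}$. By Chernoff's bound, $|A|\ge\gamma m$ with probability $1-e^{-\Omega(m)}$.

Condition on these clocks, and assume that $|A|\ge\gamma m$. The set $B$ of modules outside $A_0$ that are fed by $A$ then has at least $m/4$ elements.

In each module of $B$, fix a path of $d$ gates leading from an output of $A$ to the root. Its clocks ring in order within $[t,t+d]$ with the probability that a Poisson variable of mean $d$ is at least $d$. This probability is at least $1/2$. When the clocks do ring in order, each gate on the path becomes 1 and stays 1 until time $t+d+1$. The module then has $s=1$ at time $t+d+1$ with conditional probability at least $\theta$.

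Different modules of $B$ use disjoint sets of clocks. So the number of them with $s=1$ at time $t+d+1$ stochastically dominates a binomial variable of mean at least $(m/4)(\theta/2)=2\rho m$. With probability $1-e^{-\Omega(m)}$, this number is again at least $\lceil\rho m\rceil$.

A uniformly random initial state has at least $\lceil\rho m\rceil$ outputs equal to 1, with probability $1-e^{-\Omega(m)}$. For $c$ small enough, a union bound over $\lceil e^{cn}\rceil$ consecutive periods shows that, with probability at least $1-e^{-cn}$, the state is nonzero at the end of each period. Since $\mathbf 0$ is absorbing, it has not been reached. $\square$

## 10. FINAL REMARKS

Table 2 compares the global and local forms of Thomas' hypothesis.

| | no positive circuit in $G$ | no positive circuit in any $G(\mathbf x)$ |
|---|---|---|
| I-O pairs to decide existence (unrestricted in-degree) | at most $n+1$ | $2^{\Theta(n)}$ |
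| deciding existence from the text (unrestricted in-degree) | polynomial time | equivalent to unambiguous satisfiability |
| synchronous convergence to an existing stationary state (in-degree three) | always, within $n$ steps | PSPACE-complete to decide |
| expected asynchronous time to reach it (in-degree three) | at most $n$ | can be $2^{\Omega(n)}$ |

TABLE 2. Global and local absence of positive circuits

The doubt expressed in [3] can now be made precise. Once two stationary states are known, the state carrying a positive circuit is easy to locate (Proposition 5.1). Knowing that no such state exists, however, does not make the search for a stationary state tractable.

Theorem 9.4 has a biological reading. The network has a silent state, and an active regime that lasts for an exponentially long time. On shorter time scales it behaves as a memory, although no Jacobian contains a positive circuit.

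The results have limits. The base $(16/15)^{1/4}\approx1.016$ in Theorem 7.1 is small and the constants in Theorem 9.4 are poor, so both statements are asymptotic. More importantly, Theorem 8.2 uses rules that read many genes. Replacing the internal gates of those rules by new genes need not preserve (P). We do not know whether stationary states of programs of bounded in-degree satisfying (P) can be found in polynomial time.
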